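# Attractive Equilibria Have Maximal Cost Lyapunov Functions in the Plane, but Not Always in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Zubov's method needs stability. Consider a locally Lipschitz perturbed system in the plane whose origin, stable or not, attracts a neighborhood under every perturbation. We construct a positive definite cost whose maximal cost function is locally bounded on the robust domain of attraction and infinite elsewhere. We also obtain a smooth strict Lyapunov function off the origin, and we show that attractivity survives sufficiently small state-dependent disturbances. All three conclusions fail for a polynomial vector field on $\mathbb R^3$. For a smooth field on $\mathbb R^3$ and a polynomial field on $\mathbb R^7$, all solutions tend to the origin, yet every continuous positive definite cost has infinite integral along some solution.

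## 1. Introduction

Zubov's method finds a domain of attraction by integrating a cost along trajectories. For a perturbed system $\dot x=f(x,a)$ with trajectories $\phi(t,x,\alpha)$ and a cost $g\ge0$, one forms

$$V_L[g](x)=\sup_\alpha\int_0^\infty g(\phi(t,x,\alpha),\alpha(t))\,dt,\qquad \check V_L[g]=1-e^{-V_L[g]}.$$

If the origin is uniformly asymptotically stable and $g$ is suitable, then $V_L[g]$ is a robust Lyapunov function, the robust domain of attraction is $\mathcal D_o=\check V_L^{-1}([0,1))$, and $\check V_L$ solves

$$\inf_{a\in A}\{-Dv(x)\cdot f(x,a)-g(x,a)+v(x)g(x,a)\}=0.\tag{1}$$

This is due to Camilli, Grüne and Wirth [6, 7], and Malisoff [13] extended it to degenerate costs.

The comparison theorem behind that extension, [13, Theorem 1], does not assume stability. It holds on every *asymptotically null* set, meaning an open invariant neighborhood of $0$ in which all trajectories tend to $0$. Remark 2.6 of [13] notes that this covers Vinograd's unstable attractor. However, the Lyapunov functions in [13] are constructed only for stable dynamics. The following example suggests that stability may be dispensable there too.

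**Example 1.1.** For $x\in\mathbb C$, write $1+x=Re^{i\theta}$ with $0<\theta\le2\pi$, and take

$$\dot R=R(1-R),\qquad \dot\theta=aR(1-\cos\theta),\qquad a\in[1,2].$$

The origin attracts every point except $x=-1$. It is unstable, because the circle $R=1$ is a homoclinic loop. The positive definite cost $g=|1-R|+R(1-\cos\theta)$ gives

$$V_L[g]=|\ln R|+2\pi-\theta .$$

This is a discontinuous robust Lyapunov function, finite exactly on the domain of attraction.

We therefore ask: *does attractivity alone guarantee a positive definite cost with a finite maximal cost function?* The quasi-stability hypothesis of [13] says that finite cost implies convergence, and our question concerns the reverse implication. We have not found it in the literature. Converse Lyapunov theorems [12] and recent forms of Zubov's method, such as [14], start from stability or stabilizability. Work on unstable attractors has addressed their topology [17] and their occurrence in particular families [15]. Our answer has three parts.

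1. **In the plane the answer is yes** (Theorem 1). Moreover, planar attractivity is equivalent to the existence of a smooth strict Lyapunov function that is only required to be bounded, rather than continuous, at the origin. The main step is to show that the velocity sets can be enlarged off the origin without creating closed curves. This property is called stable causality in Lorentzian geometry, where it is known to yield monotone functions [10, 8, 4]. On simply connected surfaces it is classical [3]. Our domain is punctured and may have further holes, as in Example 1.1. We exclude curves around these holes by constructing pairs of one-way barriers.

2. **In dimension three the answer is no**, even without perturbations (Theorem 2). Local boundedness of $V_L$ already fails for a polynomial field. Finiteness fails for a smooth field, and for a polynomial field in dimension seven. Topological flows with escaping orbits and unboundedly many returns appear in Rieffel's variants [16] of an example of Green. The use of small divisors to make polynomial equations arbitrarily slow or fast goes back to Vijayaraghavan [19]; see also [5]. Here we must in addition make *every* solution converge to one point.

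3. **The side condition of [13] forces degenerate costs** when the origin is unstable. With such costs, Zubov's characterization of $\mathcal D_o$ holds in every dimension (Proposition 3.1), although $V_L$ is then not positive definite. This part is a short combination of known results.

Section 2 collects the preliminaries, and §3 treats degenerate costs. The planar theorem is proved in §4, using a construction deferred to Appendix A. The counterexamples are in §5. Sections 6 and 7 contain illustrations and remaining questions.

## 2. Definitions and Lemmas

Our standing assumptions are those of [13]:

- $(A_1)$ $A$ is a nonempty compact metric space.
- $(A_2)$ $f:\mathbb R^N\times A\to\mathbb R^N$ is bounded, continuous, and locally Lipschitz in $x$ uniformly in $a$.
- $(A_3)$ $f(0,a)=0$ for all $a$.

Some of our examples are unbounded. Dividing $f$ and $g$ by a suitable positive function of $x$ makes $f$ bounded, and changes neither the orbits nor $V_L$.

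Inputs are measurable maps $\alpha:[0,\infty)\to A$. Smooth means $C^\infty$, and $B_\varepsilon$ is the closed ball of radius $\varepsilon$ about $0$. Put $F(x)=\operatorname{co}f(x,A)$. Solutions of $\dot x\in F(x)$ are **relaxed trajectories**. By Gronwall's inequality, none reaches $0$ in finite time from another point. We use two standard facts [2] and the theorem of Ingalls, Sontag and Wang [11] (see also [13, Lemma A.3]):

- **(R1)** The relaxed trajectories starting in a compact set form a compact family under locally uniform convergence.
- **(R2)** On bounded intervals, each relaxed trajectory is a uniform limit of trajectories with the same initial point.
- **(R3)** Given a relaxed trajectory and a continuous $e(t)>0$, some trajectory, possibly with another initial point, stays within $e(t)$ of it for all $t\ge0$.

We call $f$ **attractive** if it has an asymptotically null set. We then fix a ball $B_r$ inside such a set and define

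$$\mathcal D_o=\Big\{x:\ \sup_\alpha\,\inf\{t\ge0:\phi(t,x,\alpha)\in B_r\}<\infty\Big\},\qquad \mathcal H=\bigcap_{0<\varepsilon\le r}\mathcal R(B_\varepsilon).$$

Here $\mathcal R(B)$ is the set of points reached from $B$ by relaxed trajectories at times $t\ge0$. As in [13], $f$ is **ULAS** if $\|\phi(t,x,\alpha)\|\le\beta(\|x\|,t)$ for some $\beta\in\mathcal{KL}$, all $t$ and $\alpha$, and all small $x$.

For flows, $\mathcal H$ is the first prolongation of the origin, whose asymptotic stability is classical [1]. The next lemma adapts that fact.

**Lemma 2.1.** Let $f$ be attractive.

(a) $\mathcal D_o$ consists of the points whose relaxed trajectories all tend to $0$. It is the largest asymptotically null set.

(b) There is a smooth $U:\mathcal D_o\to[0,\infty)$ with compact sublevel sets and zero set $\mathcal H$ such that $DU(x)\cdot v\le-U(x)$ for all $v\in F(x)$.

(c) $\mathcal H=\{0\}$ if and only if $f$ is ULAS.

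*Proof.* Let $\mathcal D^r$ be the set of points described in (a). It is invariant under relaxed trajectories. By (R3) it contains every asymptotically null set, and hence $B_r$.

Let $x\in\mathcal D^r$ and $0<\varepsilon\le r$. There is a $T$ such that every relaxed trajectory starting near enough to $x$ visits $B_\varepsilon$ during $[1,T]$. Otherwise (R1) would give one from $x$ with norm at least $\varepsilon$ for all $t\ge1$. Thus $\mathcal D^r$ is open and contained in $\mathcal D_o$. Conversely, by (R2) every relaxed trajectory from $\mathcal D_o$ meets $B_r$, and so tends to $0$. This proves (a).

A single time $T(K,\varepsilon)$ therefore serves for all initial points in a compact $K\subset\mathcal D_o$. Starting from the last visit to $B_\varepsilon$, we see that each point of $\mathcal R(B_\varepsilon)$ is reached within time $T(B_\varepsilon,\varepsilon)$. So the sets $\mathcal R(B_\varepsilon)$ and $\mathcal H$ are compact and invariant.

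An open neighborhood $O$ of $\mathcal H$ contains some $\mathcal R(B_\varepsilon)$. Let $K\subset\mathcal D_o$ be a compact neighborhood of $\mathcal H$. By (R1), relaxed trajectories starting close enough to $\mathcal H$ stay in $O$ until time $T(K,\varepsilon)$. By then they have entered $\mathcal R(B_\varepsilon)$, so they stay in $O$ forever. Hence $\mathcal H$ is stable. Since $0\in\mathcal H\subset\mathcal D_o$, it is asymptotically stable with basin $\mathcal D_o$.

Now apply the converse theorem of Teel and Praly [18]. For an upper semicontinuous inclusion with nonempty compact convex values, it provides a function as in (b) on the basin of any compact, strongly asymptotically stable set.

If $\mathcal H=\{0\}$, then $U$ gives the ULAS estimate. Conversely, that estimate and (R2) give $\mathcal R(B_\varepsilon)\subset B_{\beta(\varepsilon,0)}$ for small $\varepsilon$. ∎

A **cost** is a continuous $g:\mathbb R^N\times A\to[0,\infty)$ with $g(0,a)=0$. Write $J(x,t,\alpha)$ for its integral along $\phi(\cdot,x,\alpha)$ over $[0,t]$. The cost is **strict** if $J(x,t,\alpha)>0$ for all $x\in\mathcal D_o\setminus\{0\}$, $t>0$ and $\alpha$. This is hypothesis $(A_7)$ of [13], and every positive definite cost satisfies it.

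A **robust Lyapunov function** is a real-valued positive definite function that decreases strictly along all nonzero trajectories. Solutions of (1) are discontinuous viscosity solutions, as in [13, Definition 2.2].

**Lemma 2.2.** Let $f$ be attractive and let $g$ be a cost.

(a) $V_L$ is lower semicontinuous and nonincreasing along relaxed trajectories, and $\check V_L$ solves (1) on $\mathbb R^N$.

(b) If $g\ge1$ outside $\mathcal D_o$, then $V_L=\infty$ there.

(c) If $g$ is strict and $V_L$ is finite on $\mathcal D_o$, then $V_L$ is a robust Lyapunov function on $\mathcal D_o$.

*Proof.* The function $V_L$ is the supremum of the continuous functions $J(\cdot,t,\alpha)$, and

$$V_L(x)=\sup_\alpha\{J(x,t,\alpha)+V_L(\phi(t,x,\alpha))\}.$$

This gives (c) and, with (R2), the first two claims of (a). Equation (1) follows by the usual dynamic programming argument for the semicontinuous envelopes [2, Chapters III and V].

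If $x\notin\mathcal D_o$, some relaxed trajectory from $x$ does not tend to $0$, and so never enters $\mathcal D_o$. Approximating it on long intervals gives (b). ∎

**Definition 2.3.** Let $\mathcal O\ni0$ be open. A **punctured Lyapunov function** on $\mathcal O$ is a smooth $W:\mathcal O\setminus\{0\}\to(0,\infty)$ such that:

- $W$ is bounded near $0$;
- its sublevel sets have compact closure in $\mathcal O$;
- $DW(x)\cdot f(x,a)<0$ for all $x\in\mathcal O\setminus\{0\}$ and $a\in A$.

**Lemma 2.4.** If such a $W$ exists, then $\mathcal O$ is asymptotically null.

*Proof.* A nonzero trajectory from $\mathcal O$ remains in a sublevel set, hence in a compact $K\subset\mathcal O$. On $K\setminus B_\varepsilon$, the function $W$ decreases at a rate bounded away from zero. So the trajectory spends finite time outside each $B_\varepsilon$. Its speed is bounded, so it tends to $0$. ∎

## 3. Results on Degenerate Costs

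The side condition $(SC_w)$ of [13] requires that $w(0)=0$ and that $w$ be continuous at $0$. The space $\mathbb R^N$ is **$g$ quasi-stable** if every trajectory of finite total cost tends to $0$. Part (b) below is essentially Zubov's method for the compact attractor $\mathcal H$ (cf. [6]), with the side condition imposed only at the origin.

**Proposition 3.1.** Let $f$ be attractive.

(a) If $g$ is a cost for which (1) has a solution $w$ on $\mathcal D_o$ satisfying $(SC_w)$, then $g=0$ on $\mathcal H\times A$. If $g$ is also strict, then $f$ is ULAS.

(b) There is a smooth cost $g_0(x)$ with zero set $\mathcal H$ such that $\mathbb R^N$ is $g_0$ quasi-stable, $\check V_L[g_0]$ is continuous, and $\mathcal D_o=\check V_L[g_0]^{-1}([0,1))$. Moreover, $\check V_L[g_0]$ is the only bounded solution of (1) on $\mathbb R^N$ satisfying $(SC_w)$.

*Proof.* (a) Apply [13, Theorem 1] to $-w$, with Lagrangian $-g$ and discount rate $g$. It says that a solution of (1) satisfying $(SC_w)$ on an asymptotically null set equals $\check V_L$ there. So $V_L$ is continuous at $0$.

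For $x\in\mathcal H$, Lemma 2.2(a) gives $V_L(x)\le\sup_{B_\varepsilon}V_L$ for every $\varepsilon$. Hence $V_L(x)=0$, and constant inputs give $g(x,a)=0$. For strict $g$ this forces $\mathcal H=\{0\}$.

(b) Choose a smooth $\chi$ with $0<\chi(s)\le s$ for $s>0$ and $\chi=1$ on $[2,\infty)$. Put $g_0=\chi\circ U$ on $\mathcal D_o$ and $g_0=1$ elsewhere. A trajectory of finite cost enters $\mathcal D_o$, which gives quasi-stability.

From $x\in\mathcal D_o$, the cost incurred after time $T$ is at most $e^{-T}U(x)$. So $V_L[g_0]\le U$ on $\mathcal D_o$, and $V_L[g_0]$ is there a locally uniform limit of continuous finite horizon values. It is infinite elsewhere and lower semicontinuous. Hence $\check V_L[g_0]$ is continuous.

For uniqueness we use the argument of [13, §4.3]. Let $w$ be a bounded solution with $(SC_w)$, let $w_\star\le w^\star$ be its envelopes, and put $G=e^{-J(x,t,\alpha)}$. The optimality inequalities used there do not require stability. They give

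$$w_\star(x)\ge1-G+G\,w_\star(\phi(t,x,\alpha))$$

for every input. For each $\varepsilon>0$ they also give an input with

$$w^\star(x)\le1-G+G\,w^\star(\phi(t,x,\alpha))+\varepsilon\qquad\text{for all }t\in\mathbb N.$$

By quasi-stability, either $G\to0$ or $\phi\to0$. In both cases the terms $Gw_\star(\phi)$ and $Gw^\star(\phi)$ tend to $0$. Thus $w^\star\le\check V_L\le w_\star$. ∎

## 4. Lyapunov Functions for Planar Systems

**Theorem 1.** *Assume $(A_1)$–$(A_3)$, let $N=2$, and let $f$ be attractive. Then:*

*(a) There is a smooth positive definite cost $g(x)$, at least $1$ outside a compact subset of $\mathcal D_o$, such that $V_L[g]$ is a locally bounded robust Lyapunov function on $\mathcal D_o$. The function $\check V_L[g]$ solves (1) on $\mathbb R^2$, and $\mathcal D_o=\check V_L[g]^{-1}([0,1))$.*

*(b) There is a punctured Lyapunov function on $\mathcal D_o$.*

*(c) There is a bounded smooth $\varepsilon:\mathbb R^2\to[0,\infty)$, positive exactly on $\mathcal D_o\setminus\{0\}$, such that $\mathcal D_o$ is asymptotically null for*

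$$\dot x=f(x,a)+\varepsilon(x)b,\qquad (a,b)\in A\times B_1.\tag{2}$$

By Lemma 2.4, the existence of a punctured Lyapunov function therefore characterizes attractivity in the plane. By Proposition 3.1, the function in (a) must be discontinuous at $0$ unless $f$ is ULAS.

### 4.1. Absence of Closed Curves

Put $\Omega=\mathcal D_o\setminus\{0\}$. This set is invariant under relaxed trajectories and contains no constant one. Hence $0\notin F(x)$ for $x\in\Omega$.

For a continuous $\delta:\Omega\to(0,1]$, define the open convex sets

$$F_\delta(x)=\{v:\operatorname{dist}(v,F(x))<\delta(x)\}.$$

A **$\delta$-curve** is a Lipschitz map $c:[0,T]\to\Omega$, with $T>0$, such that $\dot c\in F_\delta(c)$ almost everywhere.

The following lemma, proved in Appendix A, supplies curves that trajectories can cross in only one direction.

**Lemma 4.1.** Each nonempty open subset of $\Omega$ contains the initial points of two paths $\beta^\pm:[0,s_\pm)\to\Omega$ with these properties. They are piecewise $C^1$ on compact intervals, they tend to $0$ as $s\to s_\pm$, and

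$$\pm\det\big((\beta^\pm)'(s),v\big)>0\qquad\text{for all }v\in F(\beta^\pm(s)).\tag{3}$$

At corners, (3) holds for both one-sided derivatives.

**Lemma 4.2.** For some $\delta$ there is no closed $\delta$-curve.

*Proof.* Cover the compact set $\Gamma=\{U=2\}$ by finitely many open discs $O_j\subset\{U>1\}$. Start a pair of paths $\beta_j^\pm$ in each disc. Choose a continuous $\eta:\Omega\to(0,1]$ such that every $v\in F_\eta(x)$ satisfies:

(i) $v\ne0$;

(ii) $DU(x)\cdot v<0$ if $U(x)\ge1$;

(iii) $\pm\det((\beta_j^\pm)'(s),v)>0$ whenever $\beta_j^\pm(s)=x$.

On a compact subset of $\Omega$ a small constant works, because each of the finitely many paths eventually leaves that subset for good. A partition of unity then gives $\eta$. Put $\delta=\eta/2$, and suppose that $c$ is a closed $\delta$-curve.

*Step 1: reduction to a simple polygon.* Interpolate $c$ linearly on a fine partition. The velocity of each edge is an average of $\dot c$. By convexity and uniform continuity, it lies in $F_\eta(x)$ for every $x$ on the closed edge. By (i) and convexity, no edge is degenerate, and no two edges through a common point have opposite directions.

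Subdivide the edges at their intersections and at the ends of their overlaps. We get a finite directed plane graph with a closed walk. A shortest directed cycle in it is a simple closed oriented polygon $\Pi\subset\Omega$ whose edges have the same velocity property.

At a maximum point of $U$ on $\Pi$, the incoming edge has $DU\cdot v\ge0$. So $U<1$ on $\Pi$ by (ii), and $\Pi$ misses every $O_j$.

*Step 2: $\Gamma$ and the origin lie on the same side of $\Pi$.* By (iii), wherever $\beta_j^+$ meets $\Pi$, its one-sided derivatives point strictly to the right of every edge through that point. Thus it passes from the left side of $\Pi$ to the right side, even at a vertex. Likewise, $\beta_j^-$ can pass only from right to left. Both paths start in $O_j$ and tend to $0\notin\Pi$. If $O_j$ and $0$ were on different sides, one of the two paths would have to cross in its forbidden direction.

*Step 3: the index.* Let $\Sigma$ be the side of $\Pi$ that does not contain $0$. The connected set $\Sigma\cup\Pi$ meets $\{U<2\}$. It misses the boundary of that set, which lies in $\Gamma$. Hence

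$$\Sigma\subset\{U<2\}\setminus\{0\}\subset\Omega.$$

In particular $\Sigma$ is bounded, so it is the inside of $\Pi$.

Fix $a\in A$. Along $\Pi$, compare $f(\cdot,a)$ with the edge velocity, interpolating the latter linearly while pausing at each vertex. Both lie in the convex set $F_\eta(x)$, which omits $0$, so they have the same winding number. By the turning tangent theorem this number is $\pm1$. Therefore $f(\cdot,a)$ has a zero in $\Sigma\subset\Omega$, a contradiction. ∎

### 4.2. Construction of the Cost and the Lyapunov Function

Fix $\delta$ as in Lemma 4.2. The passage from such a lemma to monotone functions follows the pattern of [10, 8, 4]. We give a direct argument, which also bounds the cost.

**Lemma 4.3.** For each compact $K\subset\Omega$ there is a $T_K<\infty$ such that every $(\delta/2)$-curve spends total time at most $T_K$ in $K$.

*Proof.* Speeds are bounded. So there is a $\tau>0$ such that, for time $\tau$ after a visit to $K$, every such curve $c$ stays in a fixed compact subset of $\Omega$.

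Suppose that $c(t_1)\in K$ and $t_2\ge t_1+\tau$. Put $e=c(t_2)-c(t_1)$. The curve

$$c(t)+\max\{0,\,1-(t-t_1)/\tau\}\,e,\qquad t_1\le t\le t_2,\tag{4}$$

is closed. It is a $\delta$-curve if $\|e\|$ is smaller than some $d>0$ depending only on $K$. Hence $\|e\|\ge d$.

Cover $K$ by $n$ sets of diameter less than $d$. Then $c$ has at most $n$ visiting times that are mutually at least $\tau$ apart. So $T_K=2n\tau$ works. ∎

*Proof of Theorem 1.* Let $\{\psi_k\}$ be a locally finite smooth partition of unity on $\Omega$, with compact supports $K_k$. If the numbers $c_k>0$ decrease fast enough, then $\sum c_k\psi_k$, extended by zero, is bounded and smooth on $\mathbb R^2$ and positive exactly on $\Omega$. The sum and its gradient can also be made smaller than any given positive continuous function on $\Omega$. We call such a function a *small sum*.

(a) Take a small sum $g_1=\sum c_k\psi_k$ with $\sum c_kT_{K_k}\le1$. Its integral along every $(\delta/2)$-curve is at most $1$. Put $g=g_0+g_1$, with $g_0$ from Proposition 3.1. Then $g$ is positive definite, $g\ge1$ outside $\{U\le2\}$, and

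$$V_L[g]\le U+1\quad\text{on }\mathcal D_o.$$

Lemma 2.2 gives the remaining claims.

(b) Consider the piecewise $C^1$ curves $c:[0,T]\to\Omega$ whose one-sided derivatives all lie in $F_{\delta/2}(c)$. Let $\tilde V(x)\in(0,1]$ be the supremum of $\int g_1(c)\,dt$ over those starting at $x$. Small translates of such a curve are again such curves, so $\tilde V$ is lower semicontinuous. Concatenation gives

$$\tilde V(c(0))\ge\int_0^Tg_1(c(t))\,dt+\tilde V(c(T)).\tag{5}$$

Take a small sum $\lambda$ such that, for all $x\in\Omega$, $a\in A$ and $b\in B_1$, we have $x+\lambda(x)b\in\Omega$ and

$$f(x,a)+\big(D\lambda(x)\cdot f(x,a)\big)b\in F_{\delta/2}\big(x+\lambda(x)b\big).$$

Let $\mu$ be a smooth probability density supported in $B_1$, and put

$$W_0(x)=\int\tilde V(x+\lambda(x)b)\,\mu(b)\,db=\lambda(x)^{-2}\int_\Omega\tilde V(y)\,\mu\Big(\frac{y-x}{\lambda(x)}\Big)dy.$$

The second expression shows that $W_0$ is smooth on $\Omega$.

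If $\phi$ is a trajectory in $\Omega$ with constant input $a$, then (5) applies to $\phi+\lambda(\phi)b$. Integrate in $b$, divide by $T$, and let $T\to0$. This gives

$$DW_0(x)\cdot f(x,a)\le-\int g_1(x+\lambda(x)b)\,\mu(b)\,db<0.$$

Since $0<W_0\le1$, the function $W=W_0+U$ is a punctured Lyapunov function on $\mathcal D_o$.

(c) Take a small sum $\varepsilon$ with $\varepsilon\|DW\|<-\max_aDW\cdot f(\cdot,a)$ on $\Omega$. Then $W$ is a punctured Lyapunov function for (2), and Lemma 2.4 applies. ∎

## 5. Counterexamples in Higher Dimensions

In this section $A$ is a single point.

**Theorem 2.** *There are vector fields $f_1,f_2,f_3$, each having all of its solutions tend to the origin, with the following properties.*

*(a) $f_1$ is polynomial on $\mathbb R^3$. For every strict cost, $V_L$ is unbounded on every neighborhood of $0$. There is no punctured Lyapunov function on any open set. For every continuous $\varepsilon$ that is positive off the origin, (2) has a nonzero periodic trajectory.*

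*(b) $f_2$ is smooth and bounded on $\mathbb R^3$. For every strict cost, $V_L=\infty$ on a dense $G_\delta$ subset of $\mathbb R^3$.*

*(c) $f_3$ is polynomial on $\mathbb R^7$. For every strict cost, $V_L=\infty$ at points arbitrarily close to $0$.*

### 5.1. Reductions

**Change of variables.** Let $Y$ be a smooth field on an open set $M\subset\mathbb R^N$, and let $\Phi:\mathbb R^N\setminus\{0\}\to M$ be a diffeomorphism. Assume that, for every solution $\xi$ of $Y$, we have $\Phi^{-1}(\xi(t))\to0$ at the right end of its maximal interval.

Put $f=m\,\Phi^*Y$, where $m>0$ is smooth on $\mathbb R^N\setminus\{0\}$ and is chosen so that $f$ extends smoothly with $f(0)=0$. A sum $m=\sum c_k\psi_k$ with rapidly decreasing coefficients, as in §4.2, achieves this and makes $f$ bounded. Every solution of $f$ then exists for all $t\ge0$ and tends to $0$.

For a strict cost $g$, put $\tilde g=(g/m)\circ\Phi^{-1}$. Then $V_L[g]=I\circ\Phi$, where $I(\xi)$ is the integral of $\tilde g$ along the maximal forward solution of $Y$ from $\xi$. The function $\tilde g$ is continuous and has positive integral on every arc of a solution.

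**Polynomial case.** Suppose that $Y$ is polynomial of degree $d$ on $\mathbb R^N$, that $Y(p_0)=0$, and that all other solutions tend to infinity, in finite or infinite time. Take

$$M=\mathbb R^N\setminus\{p_0\},\qquad \Phi(x)=p_0+x/\|x\|^2,\qquad m=\|x\|^{2d}.$$

The resulting field is polynomial and vanishes at $0$:

$$f(x)=\big(\|x\|^2\,\mathrm{Id}-2xx^{T}\big)\,\|x\|^{2d}\,Y\big(p_0+x/\|x\|^2\big).\tag{6}$$

**Counting visits.** Let $K\subset M$ be compact. There are $\tau\in(0,1]$ and $c>0$ such that every solution from $K$ exists on $[0,\tau]$ and collects cost at least $c$ there. So a solution that visits $K$ at $n$ times, mutually at least $1$ apart, has $I\ge nc$.

**Baire's theorem.** The function $I$ is lower semicontinuous. Let $\Lambda$ be closed in $M$, and suppose that $I$ is unbounded on each nonempty relatively open subset of $\Lambda$. Then each set $\{I>n\}\cap\Lambda$ is open and dense in $\Lambda$. Hence $I=\infty$ on a dense $G_\delta$ subset of $\Lambda$.

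Both polynomial examples rest on the fact that a translation is a limit of rotations about distant centers.

**Lemma 5.1.** Let $z:[0,T]\to\mathbb C$ solve $\dot z=1+i\kappa(t)z$, with $\kappa$ real. For $y\in\mathbb R$ put $E=\int_0^Tt\,|\kappa(t)-y|\,dt$.

(i) If $y=0$, then $|z(T)|\ge T-|z(0)|-E$.

(ii) If $y\ne0$ and $yT\in2\pi\mathbb Z$, then $|z(T)|\le|z(0)|+E$.

*Proof.* We have

$$z(T)=e^{i\int_0^T\kappa}z(0)+\int_0^Te^{i\int_t^T\kappa}\,dt.$$

Replacing $\kappa$ by $y$ changes the last integral by at most $\int_0^T\!\int_t^T|\kappa-y|=E$. The resulting integral is $T$ in case (i) and $0$ in case (ii). ∎

### 5.2. Proof of Theorem 2(a)

On $\mathbb R\times\mathbb C$, let $Y$ be the field

$$\dot y=y^4(1+y),\qquad \dot z=1+y+(y^4+iy)z,$$

and let $p_0=(-1,0)$. We check that all other solutions tend to infinity.

If $y>0$ or $y<-1$, then $|y|\to\infty$. If $y=0$, then $\dot z=1$. If $y=-1$, then $\dot z=(1-i)z$.

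For $y\ne-1$, the variable $Z=z/(1+y)$ satisfies $\dot Z=1+iyZ$. If $-1<y<0$, then $y$ increases to $0$, and $Q=Z-i/y+y(1+y)$ satisfies

$$\dot Q=iyQ+(1+2y)\dot y.$$

The last term is integrable, so $Q$ is bounded. Hence $|Z|$ and $|z|$ tend to infinity. Define $f_1$ by (6).

Now fix $n$, and start at $(y_0,0)$ with $y_0\downarrow0$. For $t\le2\pi n/y_0$ we have $y(t)-y_0=O(y_0^3)$. Apply Lemma 5.1(ii) to $Z$, with $\kappa=y(t)$ and the constant $y_0$. Here $E=O(y_0)$. So at the times $2\pi j/y_0$, $1\le j\le n$, the solution is within $O(y_0)$ of $(0,0)$. Since $n$ is arbitrary, $I$ is unbounded near $(0,0)$.

The function $I$ is nonincreasing along solutions, so it is also unbounded near each point $(0,-t)$ of the backward orbit. That orbit tends to infinity. Thus the backward $f_1$-orbit of $p=\Phi^{-1}(0,0)$ tends to $0$, and $V_L$ is unbounded near $0$.

We have also found solutions of $f_1$ that start arbitrarily near $p$ and return arbitrarily near $p$, after times bounded away from zero. Closing them as in (4) gives a periodic trajectory of (2).

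Finally, suppose that $W$ is a punctured Lyapunov function on $\mathcal O$. The set $\mathcal O$ is invariant by Lemma 2.4 and meets the backward orbit of $p$, so it contains $p$. Along each of these returning solutions, $W$ drops by at least a fixed positive amount. This contradicts continuity of $W$ at $p$. ∎

### 5.3. Proof of Theorem 2(b)

List the rationals in $(-1,1)$ without repetition as $q_1,q_2,\dots$. On $\mathbb R^3\setminus\{0\}$, put

$$h(\xi)=\xi_3/\|\xi\|,\qquad C_k=\{\|\xi\|=1/k,\ h=q_k\}.$$

Choose a smooth $\rho:\mathbb R^3\setminus\{0\}\to[0,1]$ whose zero set is the union of the circles $C_k$. Let

$$Y(\xi)=(-\xi_2,\xi_1,0)-\rho(\xi)\,\xi.$$

Along solutions, $h$ is constant, the longitude increases at unit speed, and $\|\xi\|$ is nonincreasing. If $\|\xi\|$ has a positive limit, then $\int\rho\,dt<\infty$. In that case $\rho$ vanishes somewhere on the limit circle, which must therefore be some $C_k$.

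Let $p_k$ be the point of $C_k$ with $\xi_2=0$ and $\xi_1>0$. The union $S$ of the segments $[0,2p_k]$ is compact, star-shaped about $0$, and contained in $B_2$. Put $M=\mathbb R^3\setminus S$. A solution approaching $C_k$ lies on the cone $h=q_k$, so it hits $[0,2p_k]$. Thus every solution in $M$ either reaches $S$ in finite time or tends to $0\in S$.

We now collapse $S$ to a point. Choose a smooth $\nu:\mathbb R^3\to[0,1]$ with zero set $S$ and with $\nu=1$ for $\|\xi\|\ge3$. Let $\sigma_t$ be the flow of $\nu(\xi)\xi$. Each ray from $0$ meets $M$ in a single orbit of this flow, which crosses the sphere of radius $3$ transversally. Hence

$$\Phi(x)=\sigma_{\ln(\|x\|/3)}\big(3x/\|x\|\big)$$

is a diffeomorphism from $\mathbb R^3\setminus\{0\}$ onto $M$. It is the identity outside $B_3$, so each set $\Phi(\{\|x\|\ge\varepsilon\})$ has positive distance from $S$. Therefore $\Phi^{-1}(\xi)\to0$ as $\xi$ approaches $S$, and §5.1 defines $f_2$.

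Every nonempty open $O\subset M$ contains a point $\xi$ with $h(\xi)=q_k$ and $\|\xi\|>1/k$ for some $k$. Continued through $S$, its solution spirals to $C_k$. So on infinitely many turns it passes through the interior of a small closed ball $K\subset M$ centered at the point of $C_k$ opposite to $p_k$.

By continuous dependence, solutions starting near enough to $\xi$ visit $K$ on any prescribed number of turns. Those with irrational $h$ never meet $S$. Hence $I$ is unbounded on $O$, and Baire's theorem applies with $\Lambda=M$. ∎

### 5.4. Proof of Theorem 2(c)

Let $P$ be the Taylor polynomial of $\arcsin$ of degree $7$, so that $P(\sin\theta)=\theta+O(\theta^9)$. For $(\zeta_1,\zeta_2,s,z)\in\mathbb C^2\times\mathbb R\times\mathbb C$, put

$$u=\tfrac12\big(|\zeta_1|^2+|\zeta_2|^2\big),\qquad \rho=\big(|\zeta_1-1|^2+|\zeta_2-1|^2\big)^2,\qquad \kappa=P(\operatorname{Im}\zeta_2)-\sqrt2\,P(\operatorname{Im}\zeta_1).$$

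Let $Y$ be the field

$$\begin{aligned}\dot\zeta_1&=\rho\,(1-u+i)\zeta_1,&\qquad \dot s&=\rho\,\big((1-u)s+u\big),\\ \dot\zeta_2&=\rho\,(1-u+i\sqrt2)\zeta_2,& \dot z&=(1-u)z+u(1+i\kappa z),\end{aligned}$$

and let $p_0=0$. Since $\dot u=2\rho u(1-u)$, the value of $u$ stays between $u(0)$ and $1$. The equations for $s$ and $z$ are linear, so solutions exist for all $t\ge0$. The closed set $\Lambda=\{|\zeta_1|=|\zeta_2|=1\}$ is invariant, and the flow on it is complete.

*Step 1: local estimates on $\Lambda$.* Near $\zeta=(1,1)$, write $\zeta=(e^{i\theta},e^{i(\sqrt2\theta+y)})$. Then

$$\dot y=0,\qquad \dot\theta=\dot s=\rho,\qquad \dot z=1+i\kappa z.$$

Fix a small $\theta_0>0$. For $|\theta|,|y|\le\theta_0$, the function $\rho$ is comparable to $(\theta^2+y^2)^2$, and $|\kappa-y|\le C(|\theta|+|y|)^9$.

Consider a solution on an interval $[0,T]$ during which $-\theta_0\le\theta<-|y|$. The derivative of $|\theta|^{-3}$ lies between two positive constants. Hence $|\kappa-y|\le C'(1+t)^{-3}$, and

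$$\int_0^Tt\,|\kappa-y|\,dt\le E_0,\tag{7}$$

where $E_0$ does not depend on the solution or on $T$.

*Step 2: every nonzero solution tends to infinity.* If $\zeta=0$, then $\dot s=4s$ and $\dot z=z$.

If $\zeta\ne0$, then $\frac d{dt}(s/\sqrt u)=\rho\sqrt u$. So $s\to\infty$ when $\int\rho\,dt=\infty$.

Suppose instead that $\int\rho\,dt<\infty$. Then $\zeta$ traverses a finite time segment of the system obtained by deleting the factor $\rho$. It converges to a zero of $\rho$, which must be $(1,1)$. So the solution lies in $\Lambda$, and eventually $y=0$, with either $\theta\uparrow0$ or $\theta\equiv0$. In the first case (7) holds for all $T$, after a shift of time. In the second case $\kappa\equiv0$. Lemma 5.1(i) gives $|z|\to\infty$ in both cases. Define $f_3$ by (6).

*Step 3: unboundedness of $I$ on $\Lambda$.* Start with $\theta=-\theta_0$, a small $y>0$, and fixed $s_0,z_0$. The inequality $\theta<-y$ persists for a time of order $y^{-3}$. The number of multiples of $2\pi/y$ in this interval tends to infinity as $y\to0$. At each of them, (7) and Lemma 5.1(ii) put the solution in the compact set

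$$\Lambda\cap\{|s-s_0|\le\theta_0,\ |z|\le|z_0|+E_0\}.$$

Thus $I|_\Lambda$ is unbounded near every point with $(\theta,y)=(-\theta_0,0)$.

The flow acts on $\Lambda$ by homeomorphisms, and $I$ is nonincreasing along it. So $I|_\Lambda$ is also unbounded near every point with $\zeta=(e^{i\theta},e^{i\sqrt2\theta})$ and $\theta\le-\theta_0$. These points are dense in $\Lambda$, because $\sqrt2$ is irrational.

By Baire's theorem, some solution of $f_3$ has infinite cost. Then $V_L=\infty$ at every point of that solution, which tends to $0$. ∎

**Corollary 5.2.** Let $f$ be $f_2$ or $f_3$. For every positive function $\omega$ with $\omega(t)\to0$ as $t\to\infty$, some solution satisfies $\limsup_{t\to\infty}\|\phi(t)\|/\omega(t)=\infty$.

*Proof.* Choose a continuous strictly decreasing $\bar\omega\to0$ with $\omega=o(\bar\omega)$. Choose a continuous increasing $\gamma$ with $\gamma(0)=0$ and $\gamma(\bar\omega(t))=e^{-t}$. If all solutions were $O(\omega)$, the positive definite cost $\gamma(\|x\|)$ would have finite integral along each of them. This contradicts Theorem 2. ∎

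**Remark 5.3.** The fields $f_2$ and $f_3$ do have lower semicontinuous robust Lyapunov functions. Take continuous $h_k:\mathbb R^N\to[0,1]$ whose positivity sets form a base of $\mathbb R^N\setminus\{0\}$, and put

$$V(x)=\sum_k2^{-k}\sup_{t\ge0}h_k(\phi(t,x)).$$

For $x\ne0$ and $t>0$, the closure of the forward orbit of $\phi(t,x)$ omits $x$. Hence $V(\phi(t,x))<V(x)$.

On the other hand, if $\check V_L[g]$ were a robust Lyapunov function on $\mathbb R^N$, then $g$ would be strict and $V_L[g]$ finite, which Theorem 2 excludes. Remark 4.8 of [13] discusses which robust Lyapunov functions have the form $\check V_L[g]$. For these two fields, none does.

## 6. Illustrations

In Example 1.1, $\mathcal D_o=\mathbb C\setminus\{-1\}$ and $\mathcal H$ is the circle $R=1$. The degenerate cost $|1-R|$ gives the continuous function $\check V_L=1-\min\{R,1/R\}$. It identifies $\mathcal D_o$ but vanishes on the loop, as Proposition 3.1 requires. The positive definite cost of Example 1.1 gives strict decrease on the loop as well, at the price of a jump across the ray $\theta=2\pi$.

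Theorem 1 also applies when the trajectories are not explicit. In Vinograd's system [9, p. 191],

$$\dot x_1=\frac{x_1^2(x_2-x_1)+x_2^5}{\|x\|^2(1+\|x\|^4)},\qquad \dot x_2=\frac{x_2^2(x_2-2x_1)}{\|x\|^2(1+\|x\|^4)},$$

the origin is attractive and unstable. The system therefore has a punctured Lyapunov function and a locally bounded maximal cost Lyapunov function. It also remains attractive under all measurable disturbances in (2), for a suitable $\varepsilon$.

## 7. Conclusion

For planar perturbed systems, attractivity alone yields a maximal cost Lyapunov function and the Zubov representation of $\mathcal D_o$. Stability is needed only to make such a function continuous at the origin. In dimension three, attractivity does not imply finiteness of any strict cost, although degenerate costs still identify $\mathcal D_o$.

Two questions remain. We do not know whether Theorem 2(c) holds for a polynomial field in any dimension from three to six. We have also not given a side condition that singles out the discontinuous solution of Theorem 1(a) among the bounded solutions of (1).
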